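# Asymptotic normality of kernel density estimation with stratified with-replacement cluster samples: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the model-based and combined central limit theorem of Buskirk and Lohr (2005, Theorem 7) for the survey-weighted kernel density estimator. An elementary inequality shows that the contributions of the clusters may be treated as independent, and one application of Liapunov's theorem then gives both limits. As in the original theorem, clusters are independent, have bounded size, and are drawn with replacement under a noninformative design whose sampling rates are bounded away from zero. The kernel and the marginal densities are bounded, and the bandwidth $b$ and the number of clusters $N$ satisfy $b\to0$ and $Nb\to\infty$. The original conditions on joint densities, on $Nb^2$, and on convergence of the design variance are not needed. Two requirements left implicit in the original statement are made explicit, and examples show that neither can be omitted. The density must stay away from zero at the point of estimation, and the population size must be estimated accurately enough, as it is by the sum of the weights.

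*MSC:* primary 62D05; secondary 62G07; 62G20

*Keywords:* Characteristic function; Combined inference; Nonparametric density estimation; Sampling weights; Superpopulation models

## 1. Introduction

A kernel density estimator computed from independent observations is a sum of independent terms, and its asymptotic normality follows from Liapunov's theorem (Parzen, 1962). Survey data bring in two kinds of dependence. Units in the same cluster resemble one another, and clusters in the same stratum compete for a fixed number of draws.

Bellhouse and Stafford (1999) studied kernel estimators that use the sampling weights. Buskirk and Lohr (2005), referred to below as BL, developed the limit theory for stratified multistage samples. Their final result, Theorem 7, is the subject of this paper. It states that the estimator computed from the whole population is asymptotically normal under a superpopulation model. It also states that the estimator computed from a with-replacement sample is asymptotically normal under the combined distribution of model and design.

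BL split the error into a design part and a model part. They expand the model variance, prove a central limit theorem for each part, and join the two with an asymptotic independence result of Bleuer and Kratina (2000). That method is developed in Rubin-Bleuer and Schiopu Kratina (2005, Theorem 5.1). Related results for joining two limits appear in Chen and Rao (2007) and Boistard et al. (2017), and Ye et al. (2017) applied the method to orthogonal series density estimators. It requires control of the design variance, which is a random variable under the model.

We split the estimator by cluster instead. Under the conditions of Section 2, the variances of the cluster contributions add up to order $N/b$, while their covariances add up to $O(N)$. A direct calculation shows that the covariances also bound the error made by factoring the characteristic function. Only one central limit theorem is then needed, and the model-based statement is the special case of a census. The design variance and the joint densities within clusters play no part.

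Comparing a design with one that has independent selections goes back to Hájek (1960). Our bound has the form of Newman's (1984) inequality for negatively associated variables, a class that includes multinomial counts (Joag-Dev and Proschan, 1983). Brändén and Jonasson (2012) brought limit theorems for such variables to bear on sampling. In purely design-based problems the covariance condition in those theorems can fail, even for simple random sampling (Sinai et al., 2026). The point here is that the covariances are negligible for a kernel estimator under the combined distribution, and that for sampling with replacement the inequality has a proof of a few lines. We use no theory of negative association.

Section 2 describes the estimator and the conditions. Section 3 states the results and relates them to those of BL, and Section 4 discusses their scope. All proofs are in the appendix.

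## 2. The weighted estimator under sampling with replacement

We consider a sequence of populations and designs indexed by $t\to\infty$, and suppress $t$. Stratum $h$ contains $N_h$ primary sampling units (psu's), and psu $(hi)$ contains $Q_{hi}\ge1$ units with responses $Y_{hik}$. Let $N=\sum_hN_h$ and $Q=\sum_{h,i}Q_{hi}$. For a fixed point $x$, a kernel $K$ and a bandwidth $b>0$, put

$$
u_{hik}=\frac1bK\Big(\frac{x-Y_{hik}}b\Big),\qquad U_{hi}=\sum_ku_{hik},\qquad \hat f_{\mathcal U}=\frac1Q\sum_{h,i}U_{hi}.
$$

Thus $\hat f_{\mathcal U}$ is the kernel estimator computed from the whole population.

The design is that of BL, Section 3.2.1. In stratum $h$ we make $n_h$ draws, each selecting psu $(hi)$ with probability $p_{hi}$, and we write $n=\sum_hn_h$. Every time a psu is selected, a fresh nonempty subsample is taken from it by a fixed scheme that includes unit $k$ with probability $\pi_{hik}$. The draws, together with their subsamples, are independent of one another and of the responses. Let $w_{hik}=(n_hp_{hi}\pi_{hik})^{-1}$, and define

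$$
X=\sum_{\text{sample}}w_{hik}u_{hik},\qquad \hat Q_w=\sum_{\text{sample}}w_{hik},
$$

where a unit is counted as often as it is sampled. The sample density estimator is $\hat f_R=X/\hat Q$, where $\hat Q$ estimates $Q$. The usual choice is $\hat Q=\hat Q_w$.

The subscripts $D$, $M$ and $C$ refer to the design, the model and the combined distribution. We write

$$
\theta=E_M\hat f_{\mathcal U}=E_CX/Q,\qquad V=V_C[X],\qquad \sigma^2=V_D[X].
$$

The constants in the following conditions do not depend on $t$.

- **(A1)** $0\le K\le m$ and $\int K=1$.
- **(A2)** $Q_{hi}\le B$. The response vectors of the psu's are mutually independent, and each $Y_{hik}$ has a density $f_{hik}\le G$.
- **(A3)** For some $\delta>0$, $N_hp_{hi}\ge\delta$, $\pi_{hik}\ge\delta$ and $n_h\ge\delta N_h$ for all $h,i,k$.
- **(A4)** $b\to0$ and $Nb\to\infty$.
- **(A5)** $\liminf\kappa>0$, where $\kappa=\int K^2(z)f(x-bz)\,dz$ and $f=Q^{-1}\sum_{h,i,k}f_{hik}$.

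Dependence within a psu is unrestricted, as is the number of strata. Condition (A5) says that the population density is not negligible near $x$. Below, $c$ denotes a finite constant, independent of $t$, whose value may change from one occurrence to the next.

## 3. Asymptotic properties

### 3.1. Normality under the model and the combined distribution

Let $T_{hi}$ be the part of $X$ that comes from psu $(hi)$, so that $X=\sum_{h,i}T_{hi}$ and $E_DT_{hi}=U_{hi}$. Put

$$
\mu_{hi}=E_MU_{hi},\qquad \Delta=\sum_h\frac1{n_h}\sum_{i<l}\mu_{hi}\mu_{hl},\qquad V^*=\sum_{h,i}V_C[T_{hi}].
$$

The next lemma measures how far the $T_{hi}$ are from being independent. We write $\iota=\sqrt{-1}$.

**Lemma 1.** *Assume (A1) and (A2). Then $V=V^*-2\Delta$, and for every real $s$,*

$$
\Big|E_Ce^{\iota sX}-\prod_{h,i}E_Ce^{\iota sT_{hi}}\Big|\le s^2\Delta. \tag{1}
$$

**Theorem 1.** *Assume (A1)–(A5).*

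*(i) The variance $V$ has exact order $Q/b$, and $(X-Q\theta)/\sqrt V\to_{\mathcal D}N(0,1)$.*

*(ii) If $\hat Q=\hat Q_w$ or $\hat Q=Q$, then*

$$
\frac{\hat f_R-E_M\hat f_{\mathcal U}}{\sqrt{V_C[\hat f_R]}}\to_{\mathcal D}N(0,1). \tag{2}
$$

*More generally, (2) holds for every positive $\hat Q$ such that*

$$
E_C(\hat Q/Q-1)^4\le c/Q^2\quad\text{and}\quad X/\hat Q\le c/b. \tag{3}
$$

*(iii) If $\hat Q$ is positive and $\hat Q/Q-1=o_p((Qb)^{-1/2})$, then (2) holds with $V_C[\hat f_R]$ replaced by the linearized variance $V/Q^2$.*

*(iv) Even without (A3),*

$$
\frac{\hat f_{\mathcal U}-E_M\hat f_{\mathcal U}}{\sqrt{V_M[\hat f_{\mathcal U}]}}\to_{\mathcal D}N(0,1). \tag{4}
$$

### 3.2. The theorem of Buskirk and Lohr

Theorem 7 of BL asserts (4) under the first set of hypotheses below, and (2) under both sets together.

- **(H1)** Conditions (A1), (A2) and (A4) hold, and $K$ is symmetric with finite fourth moment. The responses in stratum $h$ share a twice continuously differentiable density $f_h$, with $\max_h\sup|f_h''|=O(1/b)$. Further regularity is imposed on $f_h''$ and on the joint density of two responses in a psu.
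- **(H2)** Condition (A3) holds, $Nb^2\to\infty$, $b\sigma\to\infty$, $n/Q\to\lambda\in[0,1)$, and $nb\sigma^2/Q^2\to\gamma\in(0,\infty)$ almost surely.

We read the independence of psu's in BL as mutual independence, which their use of Liapunov's theorem requires.

**Corollary 1.** *Under (H1), (4) holds provided that $\liminf f(x)>0$. Under (H1) and (H2), (2) holds for $\hat Q_w$, for $Q$, and for every positive $\hat Q$ satisfying (3). The conclusion of Theorem 1(iii) then holds as well.*

The corollary differs from the printed theorem in two respects. BL do not state that $f(x)$ is positive, although their proof of (4) divides by a variance whose leading term is proportional to $f(x)$. They also ask only that $\hat Q$ be design-consistent. The printed statement is false without some qualification on each point.

**Example 1.** Take one stratum of $N$ single-unit psu's with density $f(y)=y^2e^{-y^2/2}/\sqrt{2\pi}$. Let $x=0$, $K=\frac12I_{[-1,1]}$ and $b=N^{-2/5}$. Then (H1) holds, with the joint density taken to be the product. The number of responses in $[-b,b]$ is binomial with parameters $N$ and $\rho\le b^3$, and $N\rho\to0$. With probability tending to one this number is zero, so the left side of (4) equals $-\sqrt{N\rho/(1-\rho)}$, which tends to $0$.

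**Example 2.** Assume (A1)–(A5), let $a=(Qb)^{-1/4}$, and take $\hat Q=Q/(1+a)$, so that $\hat Q/Q\to1$. The left side of (2) equals

$$
\frac{X-Q\theta}{\sqrt V}+\frac{a\theta Q}{(1+a)\sqrt V}.
$$

Since $\theta\ge\kappa/m$ and $\sqrt V/Q$ has order $a^2$, the second term tends to infinity, and (2) fails.

### 3.3. Design-based inference

The design-based result of BL (their Theorem 6) is not used above. We include it for completeness; the argument for normality is theirs. Let $X_{hj}$ be the contribution of draw $j$ in stratum $h$ to $X$, and let $\bar X_h$ be the average of these contributions. When all $n_h\ge2$, put

$$
\hat\sigma^2=\sum_h\frac{n_h}{n_h-1}\sum_j(X_{hj}-\bar X_h)^2.
$$

**Proposition 1.** *Fix the responses. Assume (A1), (A3), $Q_{hi}\le B$ and $b\sigma\to\infty$. Then $(X-Q\hat f_{\mathcal U})/\sigma\to_{\mathcal D}N(0,1)$. If also $Nb^2\to\infty$ and all $n_h\ge2$, then $(b/n)(\hat\sigma^2-\sigma^2)\to_p0$.*

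## 4. Discussion

The proof of Theorem 1 rests on the different orders of the first two moments of a kernel. The covariances created by the design involve only the means $\mu_{hi}$, which are bounded, whereas the variances involve second moments, of order $1/b$. The relative cost of ignoring the dependence between psu's is therefore $O(b)$, whether there are a few large strata or many small ones.

This removes the need for every hypothesis in (H2) except (A3), once (A5) is assumed. In particular, the combined limit holds under the bandwidth condition $Nb\to\infty$ familiar from independent data. The remaining restrictions are those of BL: the psu's are drawn with replacement, the sampling rates do not vanish, and the limit is centered at $E_M\hat f_{\mathcal U}$ rather than at $f(x)$.

## Appendix. Proofs

Besides Slutsky's theorem, we use two limit theorems (Billingsley, 1995, Theorems 26.3 and 27.3). By the continuity theorem, convergence in distribution to $N(0,1)$ is equivalent to pointwise convergence of the characteristic functions to $e^{-s^2/2}$. By Liapunov's theorem, a standardized sum of independent variables converges to $N(0,1)$ if the sum of their third absolute central moments, divided by the $3/2$ power of the total variance, tends to zero.

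**Proof of Lemma 1.** Fix the responses. Let $\xi_{hi}\ge0$ be the contribution to $T_{hi}$ of the first draw in stratum $h$; it is zero if that draw selects another psu. Then $E_D\xi_{hi}=U_{hi}/n_h$. The number $z_{hi}=E_De^{\iota s\xi_{hi}}-1$ depends only on the responses in psu $(hi)$, and

$$
|1+z_{hi}|\le1,\qquad |z_{hi}|\le|s|U_{hi}/n_h.
$$

At most one of $\xi_{h1},\dots,\xi_{hN_h}$ is nonzero, so their sum has characteristic function $1+\sum_iz_{hi}$. Since the draws are independent,

$$
E_De^{\iota sX}=\prod_h\Big(1+\sum_iz_{hi}\Big)^{n_h},\qquad
\prod_{h,i}E_De^{\iota sT_{hi}}=\prod_h\Big(\prod_i(1+z_{hi})\Big)^{n_h}.
$$

For complex numbers of modulus at most one, $|\prod a_j-\prod a_j'|\le\sum|a_j-a_j'|$. This gives

$$
\Big|\prod_i(1+z_{hi})-1-\sum_iz_{hi}\Big|
=\Big|\sum_lz_{hl}\Big(\prod_{i<l}(1+z_{hi})-1\Big)\Big|
\le\sum_{i<l}|z_{hi}||z_{hl}|.
$$

Applying the same inequality to the two products over strata, we obtain

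$$
\Big|E_De^{\iota sX}-\prod_{h,i}E_De^{\iota sT_{hi}}\Big|\le s^2\sum_h\frac1{n_h}\sum_{i<l}U_{hi}U_{hl}.
$$

Now take model expectations. The psu's are independent, so the expectations of the products on both sides factor, and (1) follows.

For $i\ne l$ we have $\xi_{hi}\xi_{hl}=0$, so $\mathrm{Cov}_D(T_{hi},T_{hl})=-U_{hi}U_{hl}/n_h$. The design means $U_{hi}$ and $U_{hl}$ are independent, so $\mathrm{Cov}_C(T_{hi},T_{hl})=-\mu_{hi}\mu_{hl}/n_h$. Different strata are independent, and hence $V=V^*-2\Delta$. $\square$

**Proof of Theorem 1.** (i) We have $N\le Q\le BN$, $\mu_{hi}\le BG$ and $0\le U_{hi}\le Bm/b$. Therefore

$$
\Delta\le c\sum_hN_h^2/n_h\le cQ.
$$

The number $J$ of draws that select psu $(hi)$ is binomial with mean $\nu=n_hp_{hi}\ge\delta^2$, and is independent of $U_{hi}$. Also $0\le T_{hi}\le JU_{hi}/(\delta\nu)$ and $E_DJ^3\le\nu^3+3\nu^2+\nu\le c\nu^3$. Thus

$$
E_CT_{hi}^r\le c\,E_MU_{hi}^r\le c\,b^{1-r},\qquad r=2,3. \tag{5}
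$$

In the other direction, Jensen's inequality and $K\ge0$ give

$$
\sum_{h,i}E_CT_{hi}^2\ge\sum_{h,i}E_MU_{hi}^2\ge\sum_{h,i,k}E_Mu_{hik}^2=Q\kappa/b.
$$

So $Q\kappa/b-cQ\le V^*\le cQ/b$. By (A4) and (A5), $V^*$ has exact order $Q/b$. Hence $\Delta/V^*=O(b)$, and $V/V^*\to1$ by Lemma 1.

By (5),

$$
(V^*)^{-3/2}\sum_{h,i}E_C|T_{hi}-\mu_{hi}|^3=O((Qb)^{-1/2})\to0.
$$

Liapunov's theorem, applied to independent copies of the $T_{hi}$, gives

$$
\prod_{h,i}E_C\exp\{\iota s(T_{hi}-\mu_{hi})/\sqrt{V^*}\}\to e^{-s^2/2}.
$$

By (1), the characteristic function of $(X-Q\theta)/\sqrt{V^*}$ differs from this product by at most $s^2\Delta/V^*\to0$. This proves (i).

(ii) Each draw in stratum $h$ adds at most $BN_h/(n_h\delta^2)\le c$ to $\hat Q_w$. Hence $\hat Q_w\le cQ$ and $X\le(m/b)\hat Q_w\le cQ/b$. Moreover, $\hat Q_w$ is a sum of independent terms in $[0,c]$ with total mean $Q$. Its variance is therefore at most $cQ$, and its fourth central moment is at most $cQ^2$. So both $\hat Q_w$ and $Q$ satisfy (3).

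Now assume (3), and let $\|\cdot\|$ be the $L^2$ norm under the combined distribution. Put

$$
\tau=(Qb)^{-1/2},\qquad A=X/Q-\theta,\qquad \varepsilon=1-\hat Q/Q.
$$

By (i), $\|A\|$ has exact order $\tau$. We also have $0\le\theta\le G$, $|A|\le c/b$ and $\|\varepsilon^2\|\le c/Q$. Using the identity $\hat f_R=X/Q+\hat f_R\varepsilon$ twice gives

$$
\hat f_R-\theta=A+R,\qquad R=\theta\varepsilon+A\varepsilon+\hat f_R\varepsilon^2.
$$

By (3) and the Cauchy–Schwarz inequality,

$$
\|\theta\varepsilon\|\le c\sqrt b\,\tau,\qquad
\|A\varepsilon\|^2\le\|A\|\,\|A\varepsilon^2\|\le c\tau^3,\qquad
\|\hat f_R\varepsilon^2\|\le c\tau^2.
$$

Thus $\|R\|=o(\|A\|)$. The standard deviation of $\hat f_R$ differs from $\|A\|$ by at most $\|R\|$, so (2) follows from (i) and Slutsky's theorem.

(iii) Write $\hat f_R-\theta=(Q/\hat Q)(A+\theta\varepsilon)$. Here $\varepsilon=o_p(\tau)$, so (i) and Slutsky's theorem apply again.

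(iv) Make each psu a stratum of its own, draw it once, and observe all its units. This design satisfies (A3) with $\delta=1$, leaves the other conditions unchanged, and has $X=Q\hat f_{\mathcal U}$. Apply (i). $\square$

**Proof of Corollary 1.** Only (A5) needs checking. Under (H1), Taylor's theorem and the symmetry of $K$ give

$$
\Big|\kappa-f(x)\int K^2\Big|\le\tfrac12b^2\sup|f''|\;m\int z^2K(z)\,dz=O(b).
$$

So $\liminf f(x)>0$ implies (A5).

Suppose instead that (H2) holds in addition to (H1). The bound (5) does not use (A5), and $U_{hi}^2\le B\sum_ku_{hik}^2$. Consequently

$$
E_M\sigma^2\le V\le V^*\le cQ\kappa/b.
$$

Since $n/Q$ is bounded, Fatou's lemma gives $0<\gamma\le\liminf nb\,E_M\sigma^2/Q^2\le c\liminf\kappa$. $\square$

**Proof of Proposition 1.** The variables $\eta_{hj}=X_{hj}-E_DX_{hj}$ are independent and bounded in absolute value by $c/b$. Thus $\sum_{h,j}E_D|\eta_{hj}|^3\le c\sigma^2/b=o(\sigma^3)$, and Liapunov's theorem applies. Next,

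$$
\hat\sigma^2=\sum_{h,j}\eta_{hj}^2-\sum_h\frac1{n_h-1}\sum_{j\ne l}\eta_{hj}\eta_{hl},
$$

which has mean $\sigma^2$. Let $v_h=E_D\eta_{h1}^2\le c/b^2$. The first sum has variance at most $c\sigma^2/b^2$, and the second has variance $\sum_h2n_hv_h^2/(n_h-1)\le c\sigma^2/b^2$. Since $\sigma^2\le cn/b^2$ and $n\ge\delta N$, we obtain $V_D[(b/n)\hat\sigma^2]\le c/(Nb^2)\to0$. $\square$
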